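# The Laws of Conditional c-Solution Splittings of Belief Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe conditional c-solution splitting lets one assemble the c-representations of a belief base from those of two overlapping subbases. We ask which such splittings follow from which others, for strongly consistent belief bases whose subbases share an arbitrary common context. Our main tool is a representation result: every finite relational database is reproduced, with its joins and projections, by the solution sets of subbases of one belief base. It yields a sound and complete polynomial-time calculus for implication between splittings. Symmetry is the only graphoid axiom that holds. Every family of binary splittings of $n$ conditionals into proper subsets occurs once $O(n)$ shared conditionals are added, and this order is optimal. If splittings are also required to let every local solution extend to a global one, implication becomes undecidable. Finally, recognizing a splitting is $\Pi^p_2$-complete, and deciding whether a proper one exists with a prescribed overlap is $\Sigma^p_3$-complete.

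**Highlights**

- Solution sets of subbases can represent any finite relational database.
- Implication between conditional c-solution splittings with a common context has a complete polynomial-time calculus.
- Requiring local solutions to be extendable makes this problem undecidable.
- Recognizing a conditional c-solution splitting is $\Pi^p_2$-complete.

## 1 Introduction

c-Representations [10] are ranking models of a conditional belief base that penalize each world for the conditionals it falsifies. The admissible penalties, called impacts, are the solutions of a constraint satisfaction problem. Splitting techniques try to replace this problem by smaller ones [2, 20, 21].

Spiegel, Beierle, Kern-Isberner and Hahn [17] recently extended these techniques to overlapping subbases. Their *conditional constraint splittings* are read off a dependency graph, which depends on how the constraints have been simplified. Their *safe conditional c-solution splittings* refer only to solutions: the global solutions must be exactly the combinations of local solutions that agree on the overlap. They give sufficient conditions for a splitting of the first kind to be one of the second kind.

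The second notion reads like conditional independence of two subbases given their overlap. This raises the question of which laws it obeys. Does a splitting survive when the overlap is enlarged? Can two splittings be refined into one? Can all consequences of some known splittings be computed?

We answer these questions for laws in which all subbases share an arbitrary common context, as they do in the graphoid axioms [16]. Our contributions are as follows.

- We represent every finite relational database by the solution sets of subbases of one belief base (Proposition 2).
- We give a complete polynomial-time calculus for implication between splittings (Proposition 4). Decomposition, weak union, contraction and intersection all fail.
- We show that every family of binary splittings of $n$ conditionals into proper subsets is realized with $15n+2$ additional shared conditionals, and that linearly many can be necessary (Corollary 6).
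- We give a complete calculus for belief bases in which each conditional can be falsified alone. There, weak union and contraction hold (Proposition 7).
- We prove that implication is undecidable for splittings whose local solutions all extend to global ones (Proposition 9).
- We determine the complexity of recognizing a splitting, and of deciding whether a proper one exists with a given overlap (Proposition 10).

Sections 2 and 3 fix the notions we need, and Section 4 proves the representation result. Sections 5 to 7 derive its consequences. Section 8 discusses related work and Section 9 concludes.

## 2 Formal Basics

We use a propositional language over a finite signature, writing $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$. A world $\omega$ *verifies* the conditional $(B|A)$ if $\omega\models AB$ and *falsifies* it if $\omega\models A\overline B$. A *belief base* is a finite set of conditionals.

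A ranking function $\kappa$ maps worlds to $\mathbb N=\{0,1,\dots\}$ and takes the value $0$. The rank of a formula is the least rank of its models, with $\min\emptyset=\infty$. The function $\kappa$ *accepts* $(B|A)$ if $\kappa(AB)<\kappa(A\overline B)$. A belief base is *(strongly) consistent* if some ranking function accepts all its members. Equivalently, it can be ordered so that each conditional has a verifying world that falsifies only earlier conditionals [15].

We regard tuples as functions on their index sets. If $R$ is a set of tuples on $J$ and $I\subseteq J$, the *projection* $R|_I$ is the set of their restrictions to $I$. If $R$ and $R'$ are sets of tuples on $I$ and $J$, their *join* $R\bowtie R'$ consists of the tuples $t$ on $I\cup J$ with $t|_I\in R$ and $t|_J\in R'$.

**Definition 1 (database).** A *database* over a finite set $X$ of attributes consists of nonempty domains $D_x$ for $x\in X$ and a relation $R_I\subseteq D_I=\prod_{x\in I}D_x$ for every $I\subseteq X$. It is *finite* if all domains are finite.

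No compatibility between the relations $R_I$ is assumed.

## 3 c-Representations and Safe Conditional c-Solution Splitting

Let $\Delta$ be a belief base and $\eta\in\mathbb N^\Delta$. For a set $S$ of conditionals and a family $\mathcal S$ of such sets, put
$$\eta(S)=\sum_{\delta\in S}\eta_\delta,\qquad \mu(\mathcal S)=\min_{S\in\mathcal S}\eta(S).$$
Let $\kappa_\eta(\omega)$ be the total impact of the conditionals falsified by $\omega$. If $\kappa_\eta$ accepts $\Delta$, it is a *c-representation* of $\Delta$.

For each world verifying $\delta$, form the set of other conditionals that it falsifies, and let $\mathcal V_\Delta(\delta)$ collect these sets. Define $\mathcal F_\Delta(\delta)$ likewise from the worlds falsifying $\delta$. Acceptance of $\delta$ is then the constraint
$$C_\Delta(\delta):\qquad \eta_\delta+\mu(\mathcal F_\Delta(\delta))>\mu(\mathcal V_\Delta(\delta)).$$
We write $\mathit{Sol}(\Delta)\subseteq\mathbb N^\Delta$ for the set of solutions of all these constraints.

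Deleting a conditional has the same effect on $\kappa_\eta$ as giving it impact zero. Hence, for $\Gamma\subseteq\Delta$,
$$\eta\in\mathit{Sol}(\Gamma)\iff \eta,\text{ extended by zeros, satisfies }C_\Delta(\delta)\text{ for all }\delta\in\Gamma.\tag{1}$$

**Definition 2 (safe conditional c-solution splitting [17]).** Subbases $\Gamma_1,\Gamma_2$ with union $\Delta$ form a *safe conditional c-solution splitting* of $\Delta$ if
$$\mathit{Sol}(\Delta)=\mathit{Sol}(\Gamma_1)\bowtie\mathit{Sol}(\Gamma_2).$$

From now on, *splitting* without qualification refers to this notion.

**Example 1.** Let $\Delta$ consist of $\delta_1=(a|\top)$, $\delta_2=(b|\top)$, $\delta_3=(c|\top)$ and $\delta_4=(c\,|\,\overline ab\vee a\overline bc)$. Its constraints are $\eta_1,\eta_2,\eta_3>0$ and
$$\eta_4+\eta_1+\eta_3>\min\{\eta_1,\eta_2\}.$$
The last constraint is redundant both in $\Delta$ and in $\{\delta_1,\delta_4\}$. Thus $\{\delta_1,\delta_4\}$ and $\{\delta_2,\delta_3\}$ form a splitting.

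Now add $\delta_2$ to the first subbase. Its last constraint becomes $\eta_4+\eta_1>\min\{\eta_1,\eta_2\}$, which excludes the restriction of the global solution $(1,1,1,0)$. So enlarging the overlap can destroy a splitting.

Definition 2 allows a local solution to have no partner in the other subbase. If the subbases are to be solved one after the other without backtracking, one needs more.

**Definition 3 (extendable splitting).** A splitting $\{\Gamma_1,\Gamma_2\}$ of $\Delta$ is *extendable* if $\mathit{Sol}(\Delta)|_{\Gamma_i}=\mathit{Sol}(\Gamma_i)$ for $i=1,2$.

The splittings that [17] derives from constraint splittings are extendable. For them, $C_\Delta(\delta)$ is equivalent to $C_{\Gamma_i}(\delta)$ whenever $\delta\in\Gamma_i$. To extend a solution of $\Gamma_i$, go through the remaining conditionals in the order from Section 2, and give each an impact exceeding the sum of all impacts assigned so far.

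To state laws, we name the parts of a belief base.

**Definition 4 (statements, implication).** An *$X$-structured belief base* is a consistent belief base $\Delta$ written as a disjoint union of a *context* $\Delta_0$ and *blocks* $\Delta_x$, $x\in X$. For $I\subseteq X$, put $\Delta[I]=\Delta_0\cup\bigcup_{x\in I}\Delta_x$.

- The *splitting statement* $\langle I,J\rangle$ holds in $\Delta$ if $\{\Delta[I],\Delta[J]\}$ is a splitting of $\Delta[I\cup J]$.
- The *extendable splitting statement* $[I,J]$ holds if this pair is an extendable splitting.

A set $\Pi$ of statements *implies* a statement $\sigma$ if $\sigma$ holds in every $X$-structured belief base in which all of $\Pi$ holds.

We also read statements in databases. There, $\langle I,J\rangle$ means $R_{I\cup J}=R_I\bowtie R_J$. The statement $[I,J]$ means in addition that $R_I$ and $R_J$ are the projections of $R_{I\cup J}$.

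## 4 Representing Databases by Belief Bases

### 4.1 Prescribing Constraints

Constraints cannot be chosen independently, because a world introduced for one conditional enters the constraint of every conditional it falsifies. The following condition makes these side effects harmless.

**Lemma 1.** Let $L$ be a finite set of labels. For $i\in L$, let $V_i$ and $F_i$ be nonempty families of subsets of $L\setminus\{i\}$. Assume:

$(*)$ whenever $i\in S\in V_j\cup F_j$, the set $S$ includes a member of $F_i$.

Then there is a belief base $\Delta=\{\delta_i\mid i\in L\}$ such that, on $\mathbb N^L$, each $C_\Delta(\delta_i)$ is equivalent to
$$\eta_i>0\quad\text{and}\quad\eta_i+\mu(F_i)>\mu(V_i).$$

*Proof.* Use atoms $f_i,v_i$ for $i\in L$. Let $\omega(S)$ be the world making exactly the atoms $f_k$ with $k\in S$ true, and let $\omega(S,j)$ additionally make $v_j$ true. Let $\varphi$ be a formula whose models are, for all $j\in L$, the worlds
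$$\omega(S,j)\ \text{ with } S\in V_j\qquad\text{and}\qquad \omega(S\cup\{j\})\ \text{ with } S\in V_j\cup F_j.$$
Put $\delta_i=(\overline{f_i}\mid\varphi\wedge(f_i\vee v_i))$. A model of $\varphi$ falsifies $\delta_k$ exactly if it makes $f_k$ true.

The worlds verifying $\delta_i$ are the $\omega(S,i)$ with $S\in V_i$. Their least rank is $\mu(V_i)$.

The falsifying worlds $\omega(S\cup\{i\})$ with $S\in V_i\cup F_i$ have least rank $\eta_i+\min\{\mu(V_i),\mu(F_i)\}$. Every other falsifying world comes from some $S\in V_j\cup F_j$ with $i\in S$, and has rank at least $\eta_i+\mu(F_i)$ by $(*)$. So the constraint is
$$\eta_i+\min\{\mu(V_i),\mu(F_i)\}>\mu(V_i),$$
which is the claimed conjunction. ∎

### 4.2 The Representation

**Proposition 2 (representation).** For every finite database over $X$, there are an $X$-structured belief base $\Delta$ and injective maps $\Phi_I$ from subsets of $D_I$ to subsets of $\mathbb N^{\Delta[I]}$ such that, for all $I,J\subseteq X$:

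1. $\mathit{Sol}(\Delta[I])=\Phi_I(R_I)$;
2. $\Phi_I(R)\bowtie\Phi_J(R')=\Phi_{I\cup J}(R\bowtie R')$ for all $R\subseteq D_I$ and $R'\subseteq D_J$;
3. if $I\subseteq J$, then $\Phi_J(R)|_{\Delta[I]}=\Phi_I(R|_I)$ for all $R\subseteq D_J$.

In particular, $\Delta$ and the database satisfy the same statements. All solutions of all subbases of $\Delta$ are strictly positive.

With $X'=\{x\mid |D_x|\ge2\}$, the context has $2+|X|+|X'|$ conditionals. The block $\Delta_x$ has $2|D_x|+1$ conditionals if $x\in X'$, and one otherwise.

The idea is to let each block encode a value by which of its impacts are smallest. A single conditional $z$ in the context detects which blocks are present, reads their values, and looks up the resulting tuple.

*Proof.* **Construction.** We identify conditionals with their labels. The context consists of $p$, $z$, the labels $p_x$ for $x\in X$, and the set $W=\{w_x\mid x\in X'\}$. The block $\Delta_x$ consists of $e_x$ and, if $x\in X'$, the labels $a_{x,d}$ and $b_{x,d}$ for $d\in D_x$.

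For $K\subseteq X$ and $r\in D_X$, define
$$M(K,r)=\{p_x\mid x\in K\}\cup\{e_x\mid x\notin K\}\cup\{a_{x,r_x}\mid x\in X'\}\cup\{b_{x,d}\mid x\in X',\,d\in D_x\}.$$
Call $(K,r)$ *allowed* if $r|_K\in R_K$. We use the following families.

| Label | Members of $V$ | Members of $F$ |
|---|---|---|
| $p,\ a_{x,d},\ b_{x,d}$ | $\emptyset$ | $\emptyset$ |
| $p_x$ | $\{p\}$ | $\emptyset$ |
| $e_x$ | $\{p,p_x\}$ | $\emptyset$ |
| $w_x$ | $\{e_x,a_{x,d},b_{x,d}\}$ for all $d$ | $\{a_{x,d},b_{x,d'}\}$ for all $d\ne d'$ |
| $z$ | $\{p\}\cup M(K,r)$ for all $(K,r)$, and $W\cup M(K,r)$ for allowed $(K,r)$ | $W\cup M(K,r)$ for all $(K,r)$ |

Condition $(*)$ is trivial for the labels with $F=\{\emptyset\}$, and $z$ occurs in no set. The label $w_x$ occurs only in the sets $W\cup M(K,r)$. These contain $a_{x,r_x}$ and some $b_{x,d}$ with $d\neq r_x$. So Lemma 1 provides a belief base $\Delta$, and by (1) all solutions of its subbases are strictly positive.

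**The maps $\Phi_I$.** Call $\zeta\in\mathbb N^{\Delta_0}$ *admissible* if it is strictly positive and $\zeta_{p_x}>\zeta_p$ for all $x$. Call it *active* if moreover
$$\zeta_z+\zeta(W)\le\zeta_p.\tag{2}$$
An active vector exists: take $\zeta_z=\zeta_{w_x}=1$, $\zeta_p=|W|+1$ and $\zeta_{p_x}=|W|+2$.

For admissible $\zeta$, let $G_x(\zeta)$ be the set of strictly positive vectors $\xi$ on $\Delta_x$ that satisfy $\xi_{e_x}>\zeta_p+\zeta_{p_x}$ and, if $x\in X'$,
$$\zeta_{w_x}+\min_{d\ne d'}(\xi_{a_{x,d}}+\xi_{b_{x,d'}})>\xi_{e_x}+\min_d(\xi_{a_{x,d}}+\xi_{b_{x,d}}).\tag{3}$$
For $x\in X'$, let $\mathrm{val}(\xi)$ be the first $d$, in a fixed order of $D_x$, attaining the minimum on the right. For $x\notin X'$, let it be the only element of $D_x$.

The map $\mathrm{val}:G_x(\zeta)\to D_x$ is onto. To obtain $d$, put $\xi_{e_x}=\zeta_p+\zeta_{p_x}+1$. If $x\in X'$, also put $\xi_{a_{x,d}}=\xi_{b_{x,d}}=1$, and give all remaining labels of the block the impact $\xi_{e_x}+1$.

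For $R\subseteq D_I$, let $\Phi_I(R)$ consist of the vectors $(\zeta,(\xi^x)_{x\in I})$ such that

- $\zeta$ is admissible and $\xi^x\in G_x(\zeta)$ for all $x\in I$, and
- if $\zeta$ is active, then $(\mathrm{val}(\xi^x))_{x\in I}\in R$.

Property 2 is immediate from this definition. Property 3 holds because the maps $\mathrm{val}$ are onto. For the same reason, $R$ can be recovered from the part of $\Phi_I(R)$ over any active $\zeta$, so $\Phi_I$ is injective.

**Property 1.** Let $\eta=(\zeta,(\xi^x)_{x\in I})$, extended by zeros. For $x\in X'\setminus I$, the constraint of $w_x$ reduces to $\eta_{w_x}>0$. Hence the constraints of $\Delta[I]\setminus\{z\}$, together with $\eta_z>0$, say exactly that $\zeta$ is admissible and each $\xi^x$ lies in $G_x(\zeta)$. Assume this, and put $t=(\mathrm{val}(\xi^x))_{x\in I}$.

Let $m$ be the minimum of $\eta(M(K,r))$ over all pairs, and $m^*$ the minimum over the allowed pairs. The remaining part of the constraint of $z$ is
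$$\eta_z+\eta(W)+m>\min\{\eta_p+m,\ \eta(W)+m^*\}.$$
It holds if $\zeta$ is not active. If $\zeta$ is active, it is equivalent to
$$m^*<m+\eta_z.\tag{4}$$

So let $\zeta$ be active. Up to a constant, $\eta(M(K,r))$ is a sum of independent choices: one between $p_x$ and $e_x$ for each $x\in X$, and one among the $a_{x,d}$ for each $x\in X'$. We compare the options using (2).

- If $x\in I$, then $\eta_{e_x}-\eta_{p_x}>\eta_p\ge\eta_z$.
- If $x\notin I$, then $\eta_{p_x}-\eta_{e_x}=\eta_{p_x}>\eta_p\ge\eta_z$.
- If $x\in X'\setminus I$, all $a_{x,d}$ have impact zero.
- If $x\in X'\cap I$ and $d\ne t_x$, then (3), applied to the pair $(d,t_x)$, gives
$$\eta_{a_{x,d}}-\eta_{a_{x,t_x}}>\eta_{e_x}-\eta_{w_x}>\eta_p-\eta(W)\ge\eta_z.$$

Therefore $\eta(M(K,r))=m$ if $K=I$ and $r|_I=t$, and $\eta(M(K,r))>m+\eta_z$ otherwise. Thus (4) holds exactly if $t\in R_I$. This proves Property 1.

Finally, there are admissible vectors that are not active. So $\mathit{Sol}(\Delta)\neq\emptyset$, and $\Delta$ is consistent. ∎

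**Corollary 3.** An implication between statements that holds in all databases holds in all structured belief bases. One that fails in a finite database fails in a structured belief base.

*Proof.* The second claim follows from Proposition 2. For the first, let $\Delta$ be a structured belief base. Each $\zeta\in\mathbb N^{\Delta_0}$ defines a database with domains $\mathbb N^{\Delta_x}$ and relations
$$R^\zeta_I=\{\xi\mid(\zeta,\xi)\in\mathit{Sol}(\Delta[I])\}.$$
Every $\Delta[I]$ contains $\Delta_0$, so joins and projections can be computed separately for each $\zeta$. Hence a statement holds in $\Delta$ exactly if it holds in all these databases. ∎

## 5 Laws of Safe Conditional c-Solution Splitting

### 5.1 A Complete Calculus

**Definition 5 (closure).** A family $\mathcal C\subseteq2^X$ *respects* $\langle I,J\rangle$ if
$$I\cup J\in\mathcal C\iff I\in\mathcal C\text{ and }J\in\mathcal C.$$
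For a set $\Pi$ of splitting statements, $\mathrm{cl}_\Pi(\mathcal C)$ is the least family that includes $\mathcal C$ and respects all of $\Pi$.

The closure is computed with two rules for each $\langle I,J\rangle\in\Pi$: from $I$ and $J$ derive $I\cup J$, and from $I\cup J$ derive $I$ and $J$.

**Proposition 4 (completeness).** For a set $\Pi$ of splitting statements, the following are equivalent.

1. $\Pi$ implies $\langle I,J\rangle$.
2. Every family that respects $\Pi$ respects $\langle I,J\rangle$.
3. $\mathrm{cl}_\Pi(\{I,J\})=\mathrm{cl}_\Pi(\{I\cup J\})$.

Implication between splitting statements is decidable in polynomial time.

*Proof.* Condition 2 says that $I\cup J\in\mathrm{cl}_\Pi(\{I,J\})$ and $I,J\in\mathrm{cl}_\Pi(\{I\cup J\})$, which is Condition 3.

Assume Condition 2. For a structured belief base $\Delta$ and $\eta\in\mathbb N^\Delta$, put
$$\mathcal C_\eta=\{K\subseteq X\mid \eta|_{\Delta[K]}\in\mathit{Sol}(\Delta[K])\}.$$
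By Definition 2, a splitting statement holds in $\Delta$ exactly if every $\mathcal C_\eta$ respects it. This gives Condition 1.

Conversely, let $\mathcal C$ respect $\Pi$ but not $\langle I,J\rangle$. Take the database with one-element domains in which $R_K$ is nonempty exactly for $K\in\mathcal C$. It satisfies precisely the splitting statements that $\mathcal C$ respects. By Corollary 3, Condition 1 fails.

The closure computation adds at most $3|\Pi|$ sets, so Condition 3 can be tested in polynomial time. ∎

**Example 2.** Let $X=\{1,2,3\}$ and write sets as strings. The graphoid axioms other than symmetry take the following form, with $\Delta_0$ as the conditioning set. Each listed family respects the premises but not the conclusion.

| Axiom | Premises | Conclusion | Refuting family |
|---|---|---|---|
| Decomposition | $\langle1,23\rangle$ | $\langle1,2\rangle$ | $\{\emptyset,1,2\}$ |
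| Weak union | $\langle1,23\rangle$ | $\langle13,23\rangle$ | $\{13,23\}$ |
| Contraction | $\langle1,2\rangle,\ \langle12,23\rangle$ | $\langle1,23\rangle$ | $\{1,23\}$ |
| Intersection | $\langle13,23\rangle,\ \langle12,23\rangle$ | $\langle1,23\rangle$ | $\{\emptyset,1,2,3,23\}$ |

Unlike Example 1, the resulting belief bases have only strictly positive solutions.

There are also nontrivial valid laws. For instance, $\langle1,2\rangle$, $\langle2,3\rangle$ and $\langle12,3\rangle$ together imply $\langle1,23\rangle$.

### 5.2 Which Families of Splittings Occur

A single belief base with a small context can refute all non-consequences of $\Pi$ at once.

**Proposition 5.** Let $|X|=n$ and let $\Pi$ be a set of splitting statements. There is an $X$-structured belief base with one-element blocks and $|\Delta_0|=15n+2$ that satisfies exactly the splitting statements implied by $\Pi$.

*Proof.* Give the attributes in $X$ one-element domains, and add a set $Y$ of $2n$ attributes with two-element domains. Index the $4^n$ splitting statements over $X$ by the tuples $y\in D_Y$.

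If statement $y$ is not implied by $\Pi$, use Proposition 4 to choose a family $\mathcal C_y$ that respects $\Pi$ but not this statement. Otherwise put $\mathcal C_y=\emptyset$. For $K\subseteq X$, identify $D_{K\cup Y}$ with $D_Y$ and set
$$R_{K\cup Y}=\{y\mid K\in\mathcal C_y\}.$$
Choose the other relations arbitrarily. Then $\langle I\cup Y,J\cup Y\rangle$ holds exactly if every $\mathcal C_y$ respects $\langle I,J\rangle$, that is, exactly if $\Pi$ implies $\langle I,J\rangle$.

Apply Proposition 2 and move the blocks of $Y$ into the context. The context then has $(2+3n+2n)+5\cdot2n=15n+2$ conditionals. ∎

Call $\{I,J\}$ a *proper cover* of $X$ if $I\cup J=X$ and $I,J\ne X$.

**Corollary 6.** Let $\mathcal P$ be any set of proper covers of an $n$-element set $X$. There is an $X$-structured belief base $\Delta$ with one-element blocks and $|\Delta_0|=15n+2$ such that, for every proper cover $\{I,J\}$,
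$$\{\Delta[I],\Delta[J]\}\text{ is a splitting of }\Delta\iff\{I,J\}\in\mathcal P.$$
For some $\mathcal P$, every realization with one-element blocks needs $|\Delta_0|\ge(\log_23-1)n-O(\log n)$.

*Proof.* Regard $\mathcal P$ as a set of statements. If a proper cover $\{I,J\}$ is not in $\mathcal P$, then the family $\mathcal C=\{I,J\}$ contains neither $X$ nor both parts of a member of $\mathcal P$. So it respects $\mathcal P$ but not $\langle I,J\rangle$. Propositions 4 and 5 give the first claim.

There are $c=(3^n-2^{n+1}+1)/2$ proper covers, and thus $2^c$ choices of $\mathcal P$. By (1), the splittings of a belief base with $N$ conditionals are determined by its $2N$ families $\mathcal V_\Delta(\delta)$ and $\mathcal F_\Delta(\delta)$. There are at most $2^{N2^N}$ choices for these families.

Realizing every $\mathcal P$ with at most $N$ conditionals therefore requires $N2^{N2^N}\ge2^c$. This gives $N\ge n\log_23-O(\log n)$. ∎

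**Example 3.** Let $X=\{1,2,3,4\}$ and $\mathcal P=\{\{12,34\},\{13,24\}\}$. For any fixed constraint reduction, the conditional constraint splittings of [17] given $\Delta_0$ arise by grouping the connected components of a graph. If they include the two covers in $\mathcal P$, they also include $\{1,234\}$. So for the belief base of Corollary 6, no reduction makes them coincide with the solution splittings having overlap $\Delta_0$.

**Example 4.** Allowing more than two parts does not yield a finest splitting for a given overlap. Let $X=\{1,2,3\}$ with one-element domains, and let $R_K$ be nonempty exactly if $|K|=1$. Proposition 2 gives a belief base with eight conditionals in which $\langle1,23\rangle$, $\langle2,13\rangle$ and $\langle3,12\rangle$ hold. Their common refinement fails, because
$$\mathit{Sol}(\Delta[1])\bowtie\mathit{Sol}(\Delta[2])\bowtie\mathit{Sol}(\Delta[3])=\Phi_X(D_X)\ne\Phi_X(\emptyset)=\mathit{Sol}(\Delta).$$

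### 5.3 Separately Falsifiable Belief Bases

Call a belief base *separately falsifiable* if each of its conditionals is falsified by some world that falsifies no other. The penguin base $\{(f|b),(\overline f|p),(b|p),(w|b)\}$ is an example. Call a family of sets *hereditary* if it is closed under taking subsets.

**Proposition 7.** Let $\Pi\cup\{\sigma\}$ be a set of splitting statements. Over separately falsifiable structured belief bases, $\Pi$ implies $\sigma$ if and only if every hereditary family respecting $\Pi$ respects $\sigma$. On this class, weak union and contraction hold, while decomposition and intersection fail.

*Proof.* In a separately falsifiable base, every constraint has the form $\eta_\delta>\mu(\mathcal V_\Delta(\delta))$. It stays true when other impacts are set to zero. By (1), the families $\mathcal C_\eta$ from the proof of Proposition 4 are therefore hereditary. This proves sufficiency.

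For necessity, let $\mathcal C$ be hereditary. Apply Lemma 1 with context $\{p,z\}$, blocks $\{e_x\}$, all $F_i=\{\emptyset\}$, and
$$V_p=\{\emptyset\},\qquad V_{e_x}=\{\{p\}\},\qquad V_z=\{\{p\}\}\cup\{\{e_x\mid x\notin K\}\mid K\in\mathcal C\}.$$
The worlds $\omega(\{i\})$ show that the resulting base is separately falsifiable.

The solutions of $\Delta[I]$ are the positive vectors with $\eta_{e_x}>\eta_p$ for $x\in I$ and $\eta_z>\mu(V_z)$. If $I\in\mathcal C$, then $\mu(V_z)=0$. Otherwise $I$ is included in no member of $\mathcal C$, so $\mu(V_z)=\eta_p$. Hence the base is consistent and satisfies exactly the splitting statements that $\mathcal C$ respects.

A hereditary family respects $\langle I,J\rangle$ as soon as $I,J\in\mathcal C$ entails $I\cup J\in\mathcal C$. For weak union, $13,23\in\mathcal C$ gives $1\in\mathcal C$, and the premise gives $123\in\mathcal C$. For contraction, $1,23\in\mathcal C$ gives $2\in\mathcal C$, and the premises give first $12\in\mathcal C$ and then $123\in\mathcal C$. The families refuting the other two axioms in Example 2 are hereditary. ∎

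## 6 Extendable Splittings

For extendable splittings there is no effective counterpart of Proposition 4. We use the following theorem of Gurevich.

**Proposition 8 ([5]; see also [7]).** Consider the sentences
$$u_1=v_1\wedge\dots\wedge u_m=v_m\ \rightarrow\ u_0=v_0,\tag{5}$$
where the $u_l$ and $v_l$ are nonempty words in universally quantified variables. No decidable set contains all such sentences that hold in every semigroup and none that fail in some finite semigroup.

**Proposition 9 (undecidability).** Given a finite set $X$ and extendable splitting statements $\Pi\cup\{\sigma\}$ over $X$, it is undecidable whether $\Pi$ implies $\sigma$.

*Proof.* Given (5), let $Q$ be the set of all factors of its words, including the empty word $\varepsilon$. Let $T$ consist of the triples $(a,b,ab)$ with $a,b,ab\in Q$ and the triples $(u_l,\varepsilon,v_l)$ with $l\ge1$.

The attributes are $1,2,3$ and a *tag* $t(q,i,j)$ for each $q\in Q$ and distinct $i,j\in\{1,2,3\}$. Put $E^q_{ij}=\{i,j,t(q,i,j)\}$. For each $(a,b,c)\in T$ and each ordering $i,j,k$ of $1,2,3$, let $\Pi$ contain
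$$[E^a_{ij},\,E^b_{jk}]\qquad\text{and}\qquad[E^a_{ij}\cup E^b_{jk},\,E^c_{ik}].\tag{6}$$
Let $\Pi$ also contain $[\{1,3\},E^{u_0}_{13}]$, and let $\sigma=[\{1,3\},E^{v_0}_{13}]$. Note that for $I\subseteq J$, the statement $[I,J]$ just says $R_J|_I=R_I$.

*Suppose (5) holds in all semigroups.* Take any database satisfying $\Pi$. Let $q_{ij}$ be the projection of $R_{E^q_{ij}}$ to $\{i,j\}$, viewed as a binary relation from $D_i$ to $D_j$. We compose relations from left to right.

Since $E^a_{ij}\cap E^b_{jk}=\{j\}$, the first statement in (6) shows that the relation on $E^a_{ij}\cup E^b_{jk}$ has projection $a_{ij}b_{jk}$ on $\{i,k\}$. By the second statement, this relation and $R_{E^c_{ik}}$ are projections of a common relation. Hence
$$a_{ij}b_{jk}=c_{ik}\qquad\text{for all }(a,b,c)\in T.$$

Define the relation $\rho(q)=q_{12}\varepsilon_{21}$ on $D_1$. For $(a,b,c)\in T$ we obtain
$$\rho(a)\rho(b)=a_{12}\,\varepsilon_{21}\,b_{13}\,\varepsilon_{32}\,\varepsilon_{21}=a_{12}\,b_{23}\,\varepsilon_{32}\,\varepsilon_{21}=c_{13}\,\varepsilon_{32}\,\varepsilon_{21}=\rho(c).$$
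Thus $\rho$ maps each nonempty word in $Q$ to the product of the images of its letters. Moreover, $\rho(u_l)=\rho(u_l)\rho(\varepsilon)=\rho(v_l)$ for $l\ge1$.

Applying (5) in the semigroup of binary relations on $D_1$ gives $\rho(u_0)=\rho(v_0)$. Since
$$q_{13}=q_{12}\varepsilon_{23}=q_{12}\varepsilon_{21}\varepsilon_{13}=\rho(q)\varepsilon_{13},$$
we get $(v_0)_{13}=(u_0)_{13}=R_{\{1,3\}}$. So $\sigma$ holds in the database. By Corollary 3, $\Pi$ implies $\sigma$.

*Suppose (5) fails in a finite semigroup.* Adjoin an identity to obtain a finite monoid $S$, and let $\bar q\in S$ be the value of $q$ under the refuting assignment. With a new element $\bot$, put $D=S\cup\{\bot\}$ and
$$H_q=\{(s,s\bar q)\mid s\in S\}\cup(\{\bot\}\times D).$$
Both projections of every $H_q$ equal $D$. Also, $H_aH_b=H_c$ for $(a,b,c)\in T$, and $H_{u_0}\ne H_{v_0}$.

Give the attributes $1,2,3$ the domain $D$, and give the tags one-element domains. Let $R_{\{1,3\}}=H_{u_0}$. For every other $K$, let $R_K$ consist of the tuples $h$ such that $(h_i,h_j)\in H_q$ whenever $E^q_{ij}\subseteq K$.

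The join conditions in (6) hold by definition. The projection conditions of the first statement hold because each $H_q$ has full projections. Those of the second hold because $H_aH_b=H_c$. Finally, $[\{1,3\},E^{u_0}_{13}]$ holds and $\sigma$ fails. By Corollary 3, $\Pi$ does not imply $\sigma$.

A decision procedure for implication would therefore contradict Proposition 8. ∎

## 7 Complexity of Recognizing and Finding Splittings

In this section, consistent belief bases are given by their propositional formulas.

**Proposition 10.**

1. Deciding whether two given subbases form a splitting of $\Delta$ is $\Pi^p_2$-complete.
2. Given $Z\subseteq\Delta$, deciding whether $\Delta$ has a splitting into two proper subbases with intersection $Z$ is $\Sigma^p_3$-complete.

*Proof.* **Membership.** Let $n=|\Delta|$. Two subbases with union $\Delta$ fail to form a splitting exactly if some $\eta\in\mathbb N^\Delta$ lies in just one side of the equation in Definition 2. Whether it does depends only on the signs at $\eta$ of the linear forms $\ell$ with coefficients in $\{-1,0,1\}$.

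Impose $\ell\ge1$, $\ell=0$ or $\ell\le-1$ according to these signs. This defines a nonempty polyhedron in the nonnegative orthant, which therefore has a vertex. By Cramer's rule, a positive multiple of this vertex is an integer vector with entries at most $n!$. It has the same signs as $\eta$.

So a witness of polynomial size can be guessed. The ranks needed to check it can be computed by binary search with an NP oracle. This places the first problem in $\Pi^p_2$. Guessing the subbases places the second in $\Sigma^p_3$.

**A succinct representation.** Consider a database whose domains have one element or equal $\{0,1\}$. Suppose that $(K,r)$ is allowed exactly if $\exists u\,\chi'(K,r,u)$. Here $\chi'$ is a propositional formula in the membership bits of $K$, the bits of $r$, and further atoms $u$. We show that a belief base as in Proposition 2 can be written down in time polynomial in $|X|$ and the size of $\chi'$.

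Only the formula $\varphi$ of Lemma 1 needs attention. The labels other than $z$ contribute polynomially many models, which we list. The label $z$ contributes four groups of models,
$$\omega(\{p\}\cup M,z),\qquad\omega(\{p,z\}\cup M),\qquad\omega(W\cup\{z\}\cup M),\qquad\omega(W\cup M,z),$$
where $M=M(K,r)$ and only the last group is restricted to allowed pairs.

Each group is described by requiring exactly one of $f_{p_x},f_{e_x}$ for each $x\in X$, requiring exactly one of $f_{a_{x,0}},f_{a_{x,1}}$ for each $x\in X'$, and fixing the other atoms of Lemma 1. For the last group we also conjoin $\chi'$, reading $x\in K$ as $f_{p_x}$ and $r_x$ as $f_{a_{x,1}}$. The atoms $u$ are added to the signature. They only produce copies of the intended models, so the constraints are unchanged.

**Hardness.** We reduce from quantified Boolean formulas [19].

For the first problem, take $\forall y\,\exists u\,\chi(y,u)$. Use a set $Y$ of binary attributes for $y$, and two attributes $1,2$ with one-element domains. Let $R_{\{1,2\}\cup Y}=\{y\mid\exists u\,\chi(y,u)\}$, and let all other relations be full. Then $\langle\{1\}\cup Y,\{2\}\cup Y\rangle$ holds exactly if the formula is true.

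For the second problem, take $\exists s_1\dots s_m\,\forall y\,\exists u\,\chi(s,y,u)$. Use $Y$ as before, and a set $U=\{1,\dots,m,\alpha,\beta\}$ of attributes with one-element domains. For $K\subseteq U$, let $s_K$ make $s_i$ true exactly if $i\in K$. Put
$$R_{K\cup Y}=\{y\mid\exists u\,\chi(s_K,y,u)\}\qquad\text{for }\alpha\in K\subsetneq U,$$
and let all other relations be full. Let $Z=\Delta[Y]$.

The blocks of $U$ are singletons, so the candidate splittings are the pairs $\Delta[K\cup Y]$, $\Delta[(U\setminus K)\cup Y]$ with $\alpha\in K\subsetneq U$. Such a pair is a splitting exactly if $R_{K\cup Y}$ is full. Every assignment occurs as some $s_K$ with $\beta\notin K$. Hence a splitting exists exactly if the formula is true.

Both databases have the succinct form described above, so both reductions run in polynomial time. ∎

## 8 Related Work

The closest work is [17], which introduces safe conditional c-solution splittings and relates them to other splitting notions. It builds on the unconditional splittings of [2, 21]. Safe covers [20] and c-LEG networks [11] also identify situations in which impacts can be computed locally, and [3] links conditional syntax splittings to the semantics of c-representations. These works supply sufficient conditions and comparisons between notions. To our knowledge, implication between conditional solution splittings, the families they can form, and their complexity have not been determined before.

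Conditional independence of *atoms* with respect to a single ranking function is studied in [12, 18]. It satisfies the semi-graphoid axioms. Solution splittings concern *conditionals* and the set of all c-representations, and Example 2 shows that those axioms do not carry over. Database dependencies have been used for belief revision in [13], also at the level of atoms.

Binary lossless joins are Fagin's multivalued dependencies [4]. In that setting all relations are projections of one relation, whereas the solution sets of subbases need not be. The closure test of Definition 5 is the familiar one for functional dependencies, applied to sets of attributes, and Proposition 5 is an analogue of Armstrong relations [1]. Our contribution there is the completeness of the test for belief bases.

Reducing word problems to database dependencies is a classical method [6, 8]. The use of three coordinates to simulate composition comes from algebraic logic [9, 14]. Proposition 9 adapts these ideas to extendable splittings, and Proposition 2 makes them applicable to c-representations.

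## 9 Conclusion and Future Work

The solution sets of the subbases of a belief base can reproduce any finite relational database. Consequently, in the presence of an arbitrary common context, safe conditional c-solution splittings obey exactly the laws of the closure calculus of Section 5. Implication between them is decidable in polynomial time, but it is undecidable for extendable splittings. The same construction gives the exact complexity of recognizing splittings and of deciding whether a proper one exists with a prescribed overlap.

Two questions remain open. First, requiring the context to be empty creates further laws. For example, $\langle12,3\rangle$, $\langle1,23\rangle$ and $\langle2,3\rangle$ then imply $\langle1,2\rangle$, because a nonempty Cartesian factor can be cancelled. We have not classified these laws. Second, deciding whether a proper splitting exists with an unrestricted overlap lies in $\Sigma^p_3$, but we have not proved a matching lower bound.
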